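# Second-Order Completeness of Norm-Bounded Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Dvijotham and Manchester proved that their norm-bounded low-rank adaptation (NB-LoRA) is complete: it maps a Euclidean space smoothly onto the $m\times n$ matrices that obey a rank bound $r$ and a bound on each singular value. We prove that the same map is *second-order complete*: for every target matrix, every second-order critical point of the squared fitting error is a global minimizer. Consequently, for any twice continuously differentiable loss, every second-order critical point gives a fixed point of projected gradient descent on the constrained problem. We also show that the least number of parameters with this guarantee is exactly $r(m+n-r)$. Finally, we give an explicit second-order complete parameterization for each Schatten $p$-norm bound. For $r\ge2$, an infinitely differentiable one exists if and only if $p=1$ or $p\ge4/3$.

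## 1 Introduction

Pretrained models are commonly specialized to a new task by learning a small correction to their weights. In low-rank adaptation (LoRA) (Hu et al., 2022), a layer with frozen weight $W_p\in\mathbb R^{m\times n}$ computes, up to a scaling of the correction,
$$y=(W_p+W)x,\qquad W=B^\top A,\quad A\in\mathbb R^{r\times n},\ B\in\mathbb R^{r\times m}.$$
This limits the rank of $W$ and leaves its magnitude free. Wang et al. (2025) introduced NB-LoRA, which also bounds every singular value of $W$. Their main result (Theorem 4.2 there) states that this map of $r(m+n)$ free parameters is smooth and reaches every feasible matrix.

Completeness ensures that reparameterization preserves the optimal value. Local optimization methods, however, can generally be expected to find only second-order critical points. At such a point a complete parameterization may hide a feasible descent direction, even for a squared-distance loss.

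We show that this never happens for NB-LoRA, and we determine how far the guarantee extends. Our contributions are the following.

- For every choice of singular-value bounds, the unmodified NB-LoRA map is second-order complete (Theorem 4.3). No genericity, full-rank or spectral-gap assumption is needed.
- For a general loss, every second-order critical point gives a fixed point of projected gradient descent. This yields global optimality under sharp bounds on the restricted condition number (Corollary 4.5).
- The same guarantee can be achieved with $r(m+n-r)$ parameters, and with no fewer (Theorem 4.6).
- For Schatten $p$-norm bounds, we determine exactly how many derivatives a second-order complete parameterization can have, and attain this by an explicit formula (Theorem 4.7).

## 2 Related Work

NB-LoRA extends the parameterization of 1-Lipschitz linear layers by Wang and Manchester (2023). Singular values can also be controlled through a parameterized singular value decomposition (SVD), as in Zhang, Lei and Dhillon (2018). Obukhov et al. (2021) do this with $r(m+n-r)$ degrees of freedom, so that count is known for completeness alone. Section 3 shows that SVD parameterizations lack the property studied here.

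The closest landscape result is due to Ha et al. (2020). They show that second-order critical points of the plain factorization $B^\top A$ are fixed points of projected gradient descent for the rank constraint. Levin et al. (2025) develop a general theory of parameterizations that send second-order critical points to stationary points, a property they call "$2\Rightarrow1$". Yang et al. (2025) obtain this property for a rank bound combined with smooth, orthogonally invariant equality constraints. These results do not treat inequalities on individual singular values. For the rank constraint alone, the condition-number threshold $3$ is known (R. Y. Zhang et al., 2018; H. Zhang et al., 2021; T. Zhang, 2024).

Our main proof starts from the Hessian of a linear function on an isospectral manifold (Brockett, 1991). The eigenvalue counts that follow resemble the dimension counts in Horn's problem, whose connection with off-diagonal blocks is studied by Fomin et al. (2005). The Schatten construction builds on the factored form of Schatten norms (Xu et al., 2017).

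## 3 Motivating Analysis of Completeness

A *second-order critical point* (SOCP) of a $C^2$ function is a point with zero gradient and positive semidefinite Hessian. Two examples show why these points need a separate analysis.

**A complete map with spurious critical points.** Let $r<\min(m,n)$, and let $s_1\ge\dots\ge s_r>0$ be the singular-value bounds. Put $W=U\operatorname{diag}(s_j\sin\theta_j)V^\top$, with the orthonormal frames $U,V$ given by Givens angles. This map is smooth and complete. Choose a feasible $Y\ne0$ with $U^\top Y=0$ and $YV=0$ at the current frames. At $\theta=0$, the last term of
$$\|W-Y\|_F^2=\|Y\|_F^2+\|W\|_F^2-2\langle Y,W\rangle$$
vanishes to third order in the parameters. This point is therefore an SOCP, although moving from $W=0$ towards $Y$ is feasible and reduces the error at first order.

**Nonconvex corners.** Let $m=n=r=2$, $s_1>s_2>0$ and $W=s_2I$. A small symmetric perturbation of $W$ is feasible exactly when it has at most one positive eigenvalue. These directions include $\pm xx^\top$ for all $x$, so stationarity forces the gradient to vanish. Yet $W$ is a boundary point, so no parameterization has a surjective differential there. The missing directions must be detected by second derivatives.

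## 4 Second-Order Complete Parameterizations

### 4.1 Preliminaries and Problem Formulation

Throughout, $1\le r\le\min(m,n)$. Let $\sigma(W)$ be the vector of singular values of $W$ in decreasing order, with $\sigma_j(W)=0$ for $j>\operatorname{rank}W$. For a nonnegative diagonal matrix $S\in\mathbb R^{r\times r}$, write $s_j=\sigma_j(S)$. We minimize a loss $\ell$ over one of the sets
$$\mathbb W_S=\{W:\sigma_j(W)\le s_j\ \text{for all }j\},\qquad \mathbb B_p=\{W:\operatorname{rank}W\le r,\ \|W\|_{S_p}\le\delta\},$$
where $\|W\|_{S_p}=\|\sigma(W)\|_p$ and $\delta>0$. Both are of the following kind.

**Definition 4.1.** A set is *admissible* if it equals $\{W:\sigma(W)\in C\}$, where $C$ is a compact convex set of decreasing nonnegative vectors that contains every such vector lying entrywise below one of its members.

A *tangent direction* of a set $\mathbb X$ at $W$ is a limit of $(W_i-W)/\tau_i$ with $W_i\in\mathbb X$ and $\tau_i\downarrow0$. A pair $(W,G)$ is *stationary* if $\langle G,V\rangle\ge0$ for every tangent direction $V$ at $W$. When $G=\nabla\ell(W)$, we also say that $W$ is stationary for $\ell$.

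**Definition 4.2.** A $C^2$ map $\phi$ from an open subset of $\mathbb R^N$ into $\mathbb X$ is *benign* if, for every $Y\in\mathbb R^{m\times n}$, it sends each SOCP of $\|\phi(\theta)-Y\|_F^2$ to a point of $\mathbb X$ nearest to $Y$. It is *second-order complete* if, in addition, it is defined on all of $\mathbb R^N$ and $\phi(\mathbb R^N)=\mathbb X$.

### 4.2 The NB-LoRA Parameterization

For free parameters $\tilde A\in\mathbb R^{r\times n}$ and $\tilde B\in\mathbb R^{r\times m}$, Wang et al. (2025) define
$$\mathcal W_S(\tilde A,\tilde B)=2B^\top SA,\qquad \begin{bmatrix}A^\top\\B^\top\end{bmatrix}=\operatorname{Cayley}\begin{bmatrix}\tilde A^\top\\\tilde B^\top\end{bmatrix}.\tag{1}$$
Here, for a tall matrix whose top block $F_1$ is $r\times r$,
$$\operatorname{Cayley}\begin{bmatrix}F_1\\F_2\end{bmatrix}=\begin{bmatrix}I-Z\\-2F_2\end{bmatrix}(I+Z)^{-1},\qquad Z=F_1-F_1^\top+F_2^\top F_2.$$
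Our main result strengthens their theorem under the same hypotheses.

**Theorem 4.3.** *For every $S$, the map (1) is a second-order complete parameterization of $\mathbb W_S$. In particular, for every $Y\in\mathbb R^{m\times n}$, each SOCP of $\|\mathcal W_S(\tilde A,\tilde B)-Y\|_F^2$ attains the global minimum*
$$\sum_j\max\{\sigma_j(Y)-s_j,0\}^2.$$

**Remark 4.4.** An SOCP of a network with several adapted layers is also an SOCP in the parameters of each layer. The fixed-point conclusion below therefore applies to every layer.

**General losses.** Squared distances suffice to control all losses.

**Corollary 4.5.** *Let $\phi$ be a second-order complete parameterization of $\mathbb X\in\{\mathbb W_S,\mathbb B_p\}$. Let $\ell$ be $C^2$, let $\theta$ be an SOCP of $\ell\circ\phi$, and put $W=\phi(\theta)$. Suppose $L>0$ and $\nabla^2\ell(W)[E,E]\le L\|E\|_F^2$ whenever $\operatorname{rank}E\le2r$. Then $W$ is a point of $\mathbb X$ nearest to $W-\nabla\ell(W)/L$. Equivalently,*
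$$\langle\nabla\ell(W),X-W\rangle+\tfrac L2\|X-W\|_F^2\ge0\qquad\text{for all }X\in\mathbb X.\tag{2}$$
*Suppose further that $\mu>0$ and $\mu\|E\|_F^2\le\nabla^2\ell(X)[E,E]\le L\|E\|_F^2$ for all $X,E$ of rank at most $2r$. If $W_*\in\mathbb X$ satisfies either condition below, then $W=W_*$, and this is the global minimizer.*

*(a) $L<2\mu$, and $\langle\nabla\ell(W_*),X-W_*\rangle\ge0$ for all $X\in\mathbb X$.*

*(b) $L<3\mu$, and $\nabla\ell(W_*)=0$.*

*The conclusion can fail when $L=2\mu$ in (a), and when $L=3\mu$ in (b).*

Inequality (2) implies that $W$ is stationary. If $r=\min(m,n)$ and $S=\delta I$, then $\mathbb W_S$ is convex, so every SOCP is globally optimal for every convex $C^2$ loss.

**The number of parameters.** The map (1) has $r^2$ more parameters than the dimension of its image. All of this excess can be removed.

**Theorem 4.6.** *Let $\operatorname{rank}S=r$ and $d=r(m+n-r)$. There is a $C^\infty$ second-order complete parameterization $\mathbb R^d\to\mathbb W_S$. For $N<d$, no $C^1$ map $\mathbb R^N\to\mathbb W_S$ is even complete.*

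**Imposing a Schatten bound.** For $p<\infty$, Wang et al. (2025) learn $S$ through a softmax and note that this misses some boundary points of $\mathbb B_p$. We use a different construction. Set
$$(\alpha,\beta)=\Big(2,\frac{2p}{2-p}\Big)\ \text{ if }1\le p<2,\qquad(\alpha,\beta)=(2p,2p)\ \text{ if }2\le p<\infty,$$
so that $1/\alpha+1/\beta=1/p$. Fix a smooth even function $\varrho$ with $\varrho(x)=|x|$ for $|x|\ge1$ and $|\varrho'(x)|<1$ for $|x|<1$. Let $f_q(x)=|x|^q$ for $2\le q\le4$, and $f_q(x)=x^4\varrho(x)^{q-4}$ for $q>4$. Write $F_q(A)=\sum_jf_q(\sigma_j(A))$. For free $A\in\mathbb R^{r\times n}$, $B\in\mathbb R^{r\times m}$ and $z\in\mathbb R$, define
$$\mathcal V_p(A,B,z)=\delta\Big(\frac{2e^z}{1+e^{2z}\Phi^2}\Big)^{1/p}B^\top A,\qquad\Phi=\frac p\alpha F_\alpha(A)+\frac p\beta F_\beta(B).\tag{3}$$

**Theorem 4.7.** *Let $r\ge2$ and $1\le p\le\infty$. The set $\mathbb B_p$ has a second-order complete parameterization, with some finite number of parameters,*

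- *of class $C^2$ for every $p$;*
- *of class $C^3$ if and only if $p=1$ or $p>6/5$;*
- *of class $C^k$, for any given $4\le k\le\infty$, if and only if $p=1$ or $p\ge4/3$.*

*The positive statements are realized by (3) for $p<\infty$, and by (1) with $S=\delta I$ for $p=\infty$.*

For $r=1$, every $\mathbb B_p$ equals $\mathbb W_\delta$, and Theorem 4.3 applies.

## 5 Conclusion

Every second-order critical point of NB-LoRA gives a projected-gradient fixed point, whatever the loss and the singular-value bounds. We also found the least number of parameters with this property and, for Schatten bounds, the greatest possible smoothness. The results concern exact critical points and give no convergence rates. The map in Theorem 4.6 is obtained by gluing local maps, and we do not have an efficient closed formula for it.

## A Key Technical Lemmas

Call $G$ a *multiplier* of a $C^2$ map $\phi$ at $\theta$ if $g=\langle G,\phi\rangle$ has zero gradient at $\theta$ and its Hessian $h$ there satisfies, for every $v\in\ker D\phi(\theta)$,
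$$h(v,v)\ge0,\qquad h(v,v)=0\ \Longrightarrow\ h(v,\cdot)=0.\tag{4}$$
By the chain rule, a multiplier remains one when $\phi$ is precomposed with a $C^2$ map. The next observation also underlies the arguments of Ha et al. (2020) and Levin et al. (2025).

**Lemma A.1.** *If $\theta$ is an SOCP of $\ell\circ\phi$, then $\nabla\ell(\phi(\theta))$ is a multiplier of $\phi$ at $\theta$.*

*Proof.* The gradients of $g$ and $\ell\circ\phi$ agree at $\theta$. The Hessian of $\ell\circ\phi$ is $h(v,w)+\nabla^2\ell[D\phi\,v,D\phi\,w]$, which equals $h(v,w)$ when $D\phi\,v=0$. It is positive semidefinite, so (4) follows from the Cauchy–Schwarz inequality. ∎

The group $\mathcal G=O(m)\times O(n)$ acts by $(U,V)\cdot W=UWV^\top$. For a given $W$, choose orthonormal bases in which
$$W=\operatorname{diag}(t_1I_{k_1},\dots,t_lI_{k_l},0),\qquad t_1>\dots>t_l>0.$$
A matrix $H$ is normal to the orbit of $W$ exactly when $HW^\top$ and $W^\top H$ are symmetric. Comparing entries shows that the normal space is
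$$\mathcal N=\{\operatorname{diag}(H_1,\dots,H_l,H_0):H_i\in\mathrm{Sym}_{k_i}\text{ for }i\ge1,\ H_0\text{ arbitrary}\}.$$

**Lemma A.2.** *Let $\mathbb X$ be admissible and let $W\in\mathbb X$ be stationary for $\|\cdot-Y\|_F^2$. Suppose that $\|e^{\tau\xi}\cdot W-Y\|_F^2$ has nonnegative second derivative at $\tau=0$ for every $\xi$ in the Lie algebra of $\mathcal G$. Then $W$ is a point of $\mathbb X$ nearest to $Y$. Moreover, in suitable orthonormal bases, $W$ and $Y-W$ are both diagonal with nonnegative entries.*

*Proof.* Stationarity along the orbit gives $Y\in\mathcal N$. We may thus take $W=\operatorname{diag}(\sigma)$ and $Y=\operatorname{diag}(y)$, where $y$ decreases within each group of equal $\sigma_i$, and $y_i\ge0$ if $\sigma_i=0$. Reducing a positive entry of $W$ is feasible, so $y_i\ge\sigma_i$ for all $i$.

Rotating $W$ on both sides by an angle $\tau$ in the $(i,j)$ plane adds $2(\sigma_i-\sigma_j)(y_i-y_j)\sin^2\tau$ to the squared distance. Hence $y$ is decreasing, and $y=\sigma(Y)$. Stationarity along segments of the convex set $C$ shows that $\sigma$ is the point of $C$ nearest to $y$. Mirsky's inequality $\|X-Y\|_F\ge\|\sigma(X)-\sigma(Y)\|_2$ completes the proof. ∎

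At an SOCP $\theta$, the second hypothesis holds whenever the curves $e^{\tau\xi}\cdot W$ *lift*, meaning that for small $\tau$ they are images of smooth curves through $\theta$.

Next, let $\nu_X(t)$ be the number of singular values of $X$ greater than $t$, and let $n_+$ count positive eigenvalues. For $W\in\mathbb W_S$, put $t_0=0$ and $j_i=\nu_S(t_i)-\nu_W(t_i)\ge0$. Let $\mathfrak m$ be a linear complement to the Lie algebra of the stabilizer of $W$.

**Lemma A.3.** *The map $\Theta(\omega,H)=e^\omega\cdot(W+H)$ is a diffeomorphism between neighborhoods of $0\in\mathfrak m\times\mathcal N$ and $W\in\mathbb R^{m\times n}$. On small neighborhoods,*
$$\Theta(\omega,H)\in\mathbb W_S\iff n_+(H_i)\le j_i\ \text{ for }i\ge1,\ \text{ and }\ \operatorname{rank}H_0\le j_0.\tag{5}$$
*In particular, $(W,G)$ is stationary if $G\in\mathcal N$, $G_i\preceq0$ for $i\ge1$, and $G_i=0$ for every $i\ge0$ with $j_i>0$.*

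*Proof.* The first claim is the inverse function theorem. For $i\ge1$, the $a$-th largest eigenvalue of $t_iI+H_i$ is the singular value with index $\nu_W(t_i)+a$. Its bound exceeds $t_i$ if $a\le j_i$, and equals $t_i$ otherwise. The same holds, with $t_0=0$, for the singular values of $H_0$. This proves (5). Every tangent direction is therefore the sum of an orbit direction and a matrix $H$ satisfying (5), which gives the last claim. ∎

Write $\operatorname{ind}$ for the number of negative eigenvalues of a symmetric bilinear form.

**Lemma A.4.** *Let $h$ be a symmetric bilinear form on $\mathcal V$, let $\mathcal O\subseteq\mathcal V$ be a subspace, and put $\mathcal K=\{v\in\mathcal V:h(v,\mathcal O)=0\}$. If (4) holds for every $v\in\mathcal K$, then $\operatorname{ind}h\le\operatorname{ind}h|_{\mathcal O}$.*

*Proof.* Let $\mathcal R$ be the radical of $h$. By (4), $\mathcal O\cap\mathcal K=\mathcal O\cap\mathcal R$. Since $\operatorname{codim}\mathcal K=\dim\mathcal O-\dim(\mathcal O\cap\mathcal R)$, we get $\mathcal V=\mathcal O+\mathcal K$. Choose $\mathcal O'\subseteq\mathcal O$ of codimension $\operatorname{ind}h|_{\mathcal O}$ on which $h$ is nonnegative. Then $h$ is nonnegative on $\mathcal O'+\mathcal K$, whose codimension in $\mathcal V$ is at most $\operatorname{ind}h|_{\mathcal O}$. ∎

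**Lemma A.5.** *The Cayley transformation, as a map into the manifold $\{Q:Q^\top Q=I\}$, has a smooth local right inverse through every point of its domain.*

*Proof.* Its output $[Q_1;Q_2]$ has $I+Q_1=2(I+Z)^{-1}$ invertible. Conversely, Wang et al. (2025, Lemma A.2) show that any $Q$ with orthonormal columns and $I+Q_1$ invertible has the preimage
$$F_1=\tfrac12(I+Q_1)^{-1}(I-Q_1),\qquad F_2=-Q_2(I+Q_1)^{-1}.$$
The output determines, and depends only on, $F_1-F_1^\top$ and $F_2$. Adding a constant symmetric matrix to $F_1$ therefore makes this right inverse pass through any prescribed point. ∎

## B Proof of Theorem 4.3

Smoothness and surjectivity are Theorem 4.2 of Wang et al. (2025). Put $Q=[A\ \ B]^\top$. The action of $\mathcal G$ on $W$ is induced by multiplying $Q$ by block-diagonal orthogonal matrices, so orbit curves lift by Lemma A.5. By Lemmas A.1 and A.2, it remains to prove that $(W,G)$ is stationary whenever $G$ is a multiplier.

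The proof has three parts: I) the multiplier condition bounds the index of the Hessian; II) this bound gives inequalities between eigenvalue counts; III) these inequalities force stationarity.

**Part I.** Define
$$P=QSQ^\top,\quad J=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix},\quad\hat W=\begin{bmatrix}0&W^\top\\W&0\end{bmatrix},\quad\Gamma=\begin{bmatrix}0&G^\top\\G&0\end{bmatrix}.$$
Then $P\succeq0$, $\hat W=P-JPJ$, $J\Gamma J=-\Gamma$ and $\langle G,W\rangle=\langle\Gamma,P\rangle$.

By Lemma A.5, $G$ is a multiplier at $\Omega=0$ of the map on skew-symmetric matrices obtained by replacing $Q$ with $e^\Omega Q$. For this map, $g(\Omega)=\langle\Gamma,e^\Omega Pe^{-\Omega}\rangle$. Its gradient vanishes, so $[\Gamma,P]=0$. Its Hessian is $h=h_P$, where for any symmetric $M$ commuting with $\Gamma$ we write
$$h_M(\Omega,\Xi)=\langle[\Gamma,\Omega],[\Xi,M]\rangle.$$
The derivative of $\hat W$ in the direction $\Xi$ is $D_\Xi=[\Xi,P]-J[\Xi,P]J$.

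Let $E_\lambda$ be the eigenspace of $\Gamma$ for $\lambda$. Then $JE_\lambda=E_{-\lambda}$. Both $P$ and $\hat W$ preserve $E_\lambda$, and we denote their restrictions by $P_\lambda$ and $\hat W_\lambda$. For eigenvalues $\lambda<\mu$, let $\mathcal V_{\lambda,\mu}$ be the span of the matrices $x\wedge y=xy^\top-yx^\top$ with $x\in E_\lambda$ and $y\in E_\mu$. Fix such a pair and set
$$\mathcal V=\mathcal V_{\lambda,\mu}+\mathcal V_{-\mu,-\lambda},\qquad\mathcal O=\{\Omega\in\mathcal V:J\Omega J=\Omega\}.$$

Suppose $\Xi\in\mathcal V$ is $h$-orthogonal to $\mathcal O$. The symmetric matrix $D=D_\Xi$ satisfies $JDJ=-D$. It is supported on the blocks $(\lambda,\mu)$ and $(-\mu,-\lambda)$ and their transposes. Hence $\Omega=[\Gamma,D]$ belongs to $\mathcal O$, and $[\Gamma,\Omega]=(\mu-\lambda)^2D$. It follows that
$$0=h(\Omega,\Xi)=(\mu-\lambda)^2\langle D,[\Xi,P]\rangle=\tfrac12(\mu-\lambda)^2\|D\|_F^2.$$
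Thus $\Xi$ lies in the kernel of the differential and satisfies (4). Lemma A.4 gives
$$\operatorname{ind}h|_{\mathcal V}\le\operatorname{ind}h|_{\mathcal O}.\tag{6}$$

**Part II.** For symmetric operators $X,X'$, let $\iota(X,X')$ count the pairs consisting of an eigenvalue of $X$ and a strictly larger eigenvalue of $X'$, with multiplicities.

Take an orthonormal joint eigenbasis $x_i$ of $\Gamma$ and $M$, with respective eigenvalues $\gamma_i$ and $m_i$. The matrices $x_i\wedge x_j$, $i<j$, are mutually $h_M$-orthogonal, and
$$h_M(x_i\wedge x_j,x_i\wedge x_j)=2(\gamma_j-\gamma_i)(m_i-m_j).\tag{7}$$
So the index of $h_M$ on $\mathcal V_{\lambda,\mu}$ is $\iota(M_\lambda,M_\mu)$. Conjugating by $J$ also shows that
$$h(\Omega,\Omega)=\tfrac12h_{\hat W}(\Omega,\Omega)\qquad\text{whenever }J\Omega J=\pm\Omega.\tag{8}$$

Suppose first that $\mu\ne-\lambda$. The two summands of $\mathcal V$ are then distinct and are exchanged by conjugation with $J$, which preserves $h_{\hat W}$. Therefore $\mathcal O=\{\Omega+J\Omega J:\Omega\in\mathcal V_{\lambda,\mu}\}$, and (6)–(8) give
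$$\iota(P_\lambda,P_\mu)+\iota(P_{-\mu},P_{-\lambda})\le\iota(\hat W_\lambda,\hat W_\mu).\tag{9}$$

Now let $\mu=-\lambda>0$. Let $x_i$ be an orthonormal eigenbasis of $\hat W_\lambda$, with eigenvalues $w_i$. Then $\hat WJx_j=-w_jJx_j$, so by (7) the form $h_{\hat W}$ has the sign of $w_i+w_j$ on $x_i\wedge Jx_j$. Conjugation by $J$ sends this matrix to $-x_j\wedge Jx_i$. Hence $\mathcal O$ has the basis
$$x_i\wedge Jx_j-x_j\wedge Jx_i\quad(i<j),$$
and the subspace where $J\Omega J=-\Omega$ has the basis
$$x_i\wedge Jx_j+x_j\wedge Jx_i\quad(i\le j).$$
By (8), the second subspace gives a lower bound on $\operatorname{ind}h|_{\mathcal V}$, while (6) gives an upper bound:
$$\#\{i\le j:w_i+w_j<0\}\le\iota(P_\lambda,P_{-\lambda})\le\#\{i<j:w_i+w_j<0\}.$$
No pair $i=j$ can contribute on the left. Thus $\hat W_\lambda\succeq0$, and consequently $\iota(P_\lambda,P_{-\lambda})=0$.

**Part III.** Let $E_-$ and $E_+$ be the sums of the negative and positive eigenspaces of $\Gamma$, and let $E_0=\ker\Gamma$. Use the same subscripts for restrictions. We have shown that $\hat W_-\succeq0$, and hence $\hat W_+\preceq0$. The right side of (9) therefore vanishes when $\lambda<0<\mu$. Together with the case $\mu=-\lambda$, this gives $\iota(P_-,P_+)=0$. Summing (9) over $\lambda<0$ with $\mu=0$ gives
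$$\iota(P_-,P_0)+\iota(P_0,P_+)\le\iota(\hat W_-,\hat W_0),\tag{10}$$
which holds trivially if $E_0=\{0\}$. We also have
$$\hat W_-=P_--JP_+J,\qquad\hat W_0\preceq P_0.$$

We claim that $P_+=0$. Put $k=\dim E_\pm$, $a=\operatorname{rank}P_+$ and $b=\operatorname{rank}P_0$, and suppose $a>0$. Since $\iota(P_-,P_+)=0$, the operator $P_-$ is positive definite. Thus $k+a+b=\operatorname{rank}S\le(m+n)/2$, and
$$\dim\ker P_0=m+n-2k-b\ge2a+b.$$
It follows that $\iota(P_0,P_+)\ge a(2a+b)$.

On the other hand, $\hat W_-$ differs from $P_-$ by an operator of rank $a$, so it has at most $a$ more eigenvalues below any threshold. Because $\hat W_-\succeq0$, only the $b$ positive eigenvalues of $P_0$ contribute to $\iota(\hat W_-,P_0)$. Therefore
$$\iota(\hat W_-,\hat W_0)\le\iota(\hat W_-,P_0)\le\iota(P_-,P_0)+ab.$$
Now (10) gives $2a^2\le0$, a contradiction.

Hence $P_+=0$ and $\hat W_-=P_-$, and (10) reads $\iota(P_-,P_0)\le\iota(P_-,\hat W_0)$. For each eigenvalue $t\ge0$ of $P_-$, the operator $P_0$ has at least as many eigenvalues above $t$ as $\hat W_0$. All these counts must therefore be equal. The counts for $P$ and $\hat W$ also agree on $E_-$, and both vanish on $E_+$. We conclude that
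$$\nu_W(t)=\nu_S(t)\qquad\text{for every eigenvalue }t\text{ of }\hat W_-.\tag{11}$$

Finally, $[\Gamma,\hat W]=0$ says that $G\in\mathcal N$. Suppose a block $G_i$, $i\ge1$, has an eigenvalue $\gamma\ne0$. Its eigenvector determines left and right singular vectors $u,v$ of $W$. The vectors $(v,\pm u)$ are eigenvectors of $\Gamma$ for $\pm\gamma$ and of $\hat W$ for $\pm t_i$. Since $\hat W_-\succeq0$, we must have $\gamma<0$, and then (11) gives $j_i=0$. If $G_0\ne0$, a singular pair of $G_0$ similarly gives a nonzero vector in $E_-\cap\ker\hat W$, so $j_0=0$. By Lemma A.3, $(W,G)$ is stationary. ∎

## C Proof of Corollary 4.5

**The fixed-point property.** Put $G=\nabla\ell(W)$ and $Y=W-G/L$. Each $D\phi(\theta)v$ is a limit of difference quotients of rank at most $2r$, so it has rank at most $2r$. At $\theta$, the function $\frac L2\|\phi-Y\|_F^2$ therefore has the same gradient as $\ell\circ\phi$ and a Hessian that is at least as large. So $\theta$ is an SOCP of this function, which proves (2).

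**Global optimality.** In both cases $W_*$ is the global minimizer, by convexity of $\ell$ along segments between feasible points. Put $\Delta=W_*-W$. In case (a), inequality (2) gives
$$\mu\|\Delta\|_F^2\le\langle\nabla\ell(W_*)-G,\Delta\rangle\le\tfrac L2\|\Delta\|_F^2,$$
so $\Delta=0$.

For (b), we use the compression employed by H. Zhang et al. (2021) and T. Zhang (2024). Let $\mathcal E$ consist of the matrices whose column and row spaces lie in the joint column and row spaces of $W$ and $W_*$. Its members have rank at most $2r$, and $\mathbb X'=\mathbb X\cap\mathcal E$ is admissible in this smaller matrix space.

Let $R$ be the orthogonal projection of $-G/L$ onto $\mathcal E$. Then $LR=\mathcal A\Delta$, where $\mathcal A$ is the Hessian of $\ell$ averaged over $[W,W_*]$ and compressed to $\mathcal E$. Its spectrum lies in $[\mu,L]$. With $c=(1+L/\mu)/2\in[1,2)$, it follows that
$$\|\Delta-cR\|_F\le(c-1)\|R\|_F.$$

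By (2), $W$ is a point of $\mathbb X'$ nearest to $W+R$. The last assertion of Lemma A.2 then gives $\sigma(W+R)\le\sigma(W+cR)$ entrywise. The distance from a matrix $X$ to an admissible set equals $\operatorname{dist}(\sigma(X),C)$. This is nondecreasing in $\sigma(X)$: if $y\le y'$ and $u\in C$, then $\min(u,y)\in C$ and $\|y-\min(u,y)\|_2\le\|y'-u\|_2$. Hence
$$\|R\|_F=\operatorname{dist}(W+R,\mathbb X')\le\operatorname{dist}(W+cR,\mathbb X')\le\|cR-\Delta\|_F\le(c-1)\|R\|_F.$$
Thus $R=0$ and $\Delta=0$.

**Sharpness.** Take $m=n=2$, $r=1$, $W=\operatorname{diag}(1,0)$ and $D=\operatorname{diag}(1,-1)$. For (a), let $S=1$, $W_*=\operatorname{diag}(0,1)$ and
$$\ell(X)=-\operatorname{tr}X+\|X-W_*\|_F^2-\tfrac14\langle D,X-W_*\rangle^2.$$
Here $(\mu,L)=(1,2)$, and $\langle\nabla\ell(W_*),X-W_*\rangle=1-\operatorname{tr}X\ge0$ on $\mathbb W_S$. For (b), following the example of R. Y. Zhang et al. (2018), let $S=2$, $W_*=\operatorname{diag}(0,2)$ and
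$$\ell(X)=\tfrac32\|X-W_*\|_F^2-\tfrac12\langle D,X-W_*\rangle^2,$$
so that $(\mu,L)=(1,3)$.

Rank-one matrices near $W$ have the form $\begin{bmatrix}1+a&b\\c&bc/(1+a)\end{bmatrix}$. Up to third-order terms, $\ell-\ell(W)$ equals $\frac34a^2+(b-c)^2$ in the first example and $a^2+\frac32(b-c)^2$ in the second. Every preimage of $W\ne W_*$ is therefore an SOCP. ∎

## D Proof of Theorem 4.6

Let $\mathbb M\subseteq\mathbb W_S$ consist of the matrices with $\sigma_j<s_j$ for all $j\le r$ and, if $r<\min(m,n)$, with rank exactly $r$. It is a $d$-dimensional manifold, relatively open in $\mathbb W_S$. A $C^1$ image of $\mathbb R^N$ has Hausdorff dimension at most $N$, which proves the lower bound.

The manifold $\mathbb M$ is connected. If $r=\min(m,n)$, it is star-shaped. Otherwise it is the image, under $(U,x,V)\mapsto U\operatorname{diag}(x)V^\top$, of the product of $\prod_j(0,s_j)$ and two connected Stiefel manifolds. Every local diffeomorphism into $\mathbb M$ is benign by Lemma A.2.

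If $d=1$, the map $s_1\sin\theta$ proves the theorem. Assume $d\ge2$. We construct I) a model for each factor in (5), II) benign local maps covering $\mathbb W_S$, and III) one map containing all of them.

**Part I.** The factors in (5) are the cones $\{H\in\mathrm{Sym}_k:n_+(H)\le j\}$ and $\{H:\operatorname{rank}H\le j\}$. The first is invariant under orthogonal conjugation, and the second under left and right orthogonal multiplication. For each cone we construct a smooth map $\psi$ from a small ball into it, with $\psi(0)=0$, such that:

1. $(\psi(\theta),G)$ is stationary for every multiplier $G$ at every $\theta$.
2. The curve $\gamma(\tau)\cdot\psi(\theta)$ lifts through $\theta$ for every smooth curve $\gamma$ of these symmetries with $\gamma(0)=1$.
3. On a dense open set, $\psi$ is a local diffeomorphism into $\mathrm{Sym}_k$, or into the rank-$j$ manifold, respectively.

*The rank cone.* Take $\psi(U,V)=U[I_j\ \ V]$, a chart of the desingularization of Khrulkov and Oseledets (2018). Where $\operatorname{rank}U=j$, this is a local diffeomorphism into the rank-$j$ manifold, so (1) and (3) of the list hold there. Elsewhere, choose a unit vector $w$ with $Uw=0$ and split a multiplier as $[G'\ \ G'']$. The direction $\dot V=wy^\top$ lies in the kernel, and $h$ vanishes on it. Pairing it with $\dot U=xw^\top$ in (4) gives $x^\top G''y=0$ for all $x,y$. Thus $G''=0$, and the first-order condition in $U$ gives $G'=0$. Property 2 holds because the first $j$ columns of $[I_j\ \ V]$ remain invertible under small rotations.

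*The case $j\ge k$.* Take the identity map.

*The case $j=0$.* Take $\psi(T)=-T^2$ on $\mathrm{Sym}_k$, a squared-variable map as in Ding and Wright (2025). It is equivariant and its Jacobian determinant is a nonzero polynomial, which gives properties 2 and 3.

A multiplier satisfies $GT+TG=0$, and $h(V,V')=-\langle G,VV'+V'V\rangle$. Split $G=G'+G''$ into its parts on $\ker T$ and $(\ker T)^\perp$. The matrix $G''$ anticommutes with $T$, so it lies in $\ker D\psi$ and is similar to $-G''$. Hence $h(G'',G'')=-2\operatorname{tr}(G''^{\,3})=0$, and (4) gives $0=h(G'',I)=-2\|G''\|_F^2$. The directions $xx^\top$ with $x\in\ker T$ give $G'\preceq0$. Thus $G\preceq0$ and $G\psi(T)=0$, which is property 1.

*The case $1\le j<k$.* We construct a map into $\{n_+\le1\}$ that is a local diffeomorphism wherever $\psi\ne0$, and whose only multiplier at a zero of $\psi$ is $G=0$. Its zero set will be nowhere dense. All three properties then follow, since the symmetries fix the zero matrix.

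For $k=2$, take $\psi(t,a,b)=t\begin{bmatrix}a&1\\1&b\end{bmatrix}$ with $|a|,|b|<1$. It is a local diffeomorphism for $t\ne0$. At $t=0$, a multiplier is orthogonal to $\partial_t\psi$, and by (4) also to $\partial_a\partial_t\psi$ and $\partial_b\partial_t\psi$. It is therefore zero.

For $k\ge3$, put $c=1+\binom{k-1}2$. Let $\mathcal D=\mathbb R\oplus\mathrm{Sym}_{k-1}$ be the block-diagonal subspace of $\mathrm{Sym}_k$, which has dimension $k-1+c$. For $a,b\in\mathbb R^{k-1}$, set
$$T_b(a)=\operatorname{diag}(2a_1b_2,\ ab^\top+ba^\top)\in\mathcal D.$$
For $b\ne0$, the linear map $T_b$ is injective. The space of injective maps $\mathbb R^{k-1}\to\mathcal D$ retracts onto a Stiefel manifold and is $(c-1)$-connected. Since $c-1\ge k-2$, the family $T_b$ on the unit sphere $S^{k-2}$ extends to a continuous family of injective maps on the unit ball. The orthogonal complements of $\operatorname{im}T_b$ in $\mathcal D$ therefore form a trivial bundle over the sphere. Choose a smooth frame $Z_1,\dots,Z_c$ of this bundle.

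With $u=(1,a)$, $v=(a_1b_2,b)$ and $\zeta\in\mathbb R^c$, define
$$\psi(a,b,\zeta)=uv^\top+vu^\top+e^{-1/|b|^2}\Big(\sum_{i=1}^c\zeta_iZ_i(b/|b|)-I\Big).$$
The last term extends smoothly by zero to $b=0$, with all derivatives vanishing there. It is negative semidefinite for small $\zeta$, so $n_+(\psi)\le1$. There are $2(k-1)+c=k(k+1)/2$ variables, and
$$uv^\top+vu^\top=\begin{bmatrix}0&b^\top\\b&0\end{bmatrix}+T_b(a)+a_1b_2\begin{bmatrix}0&a^\top\\a&0\end{bmatrix}.$$

For $b\ne0$, divide the $a$-columns of the Jacobian by $|b|$ and the $\zeta$-columns by $e^{-1/|b|^2}$. Up to an error tending uniformly to zero at the origin, the $b$-, $a$- and $\zeta$-columns are then bases of $\mathcal D^\perp$, of $\operatorname{im}T_{b/|b|}$, and of its complement in $\mathcal D$. By compactness of the sphere, the Jacobian is invertible on a small ball wherever $b\ne0$. Also $\psi\ne0$ there, as its off-diagonal block shows.

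On $b=0$, the map $\psi$ vanishes identically. A multiplier there is orthogonal to all $\partial_{b_j}\psi$, and by (4) to all $\partial_{a_i}\partial_{b_j}\psi$. These matrices span $\mathrm{Sym}_k$ at $a=0$, because $T_{e_2}(e_1)-T_{e_1}(e_2)=\operatorname{diag}(2,0)$. They still span for small $a$, so the multiplier is zero.

**Part II.** For $W\in\mathbb W_S$, insert these models into Lemma A.3:
$$\phi_W(\omega,\theta_0,\dots,\theta_l)=\Theta\big(\omega,\operatorname{diag}(\psi_1(\theta_1),\dots,\psi_l(\theta_l),\psi_0(\theta_0))\big).$$
Only the rank cone has positive codimension, so the number of variables is $mn-(m-r)(n-r)=d$.

On a small ball, $\phi_W$ is benign. Indeed, at an SOCP of $\ell\circ\phi_W$, apply Lemma A.1 and property 1 to $\ell\circ\Theta$, one factor at a time. Together with (5), this gives stationarity on $\mathbb W_S$. To lift an orbit curve, write $e^{\tau\xi}e^\omega=e^{\omega(\tau)}\gamma(\tau)$ with $\omega(\tau)\in\mathfrak m$ and $\gamma(\tau)$ in the stabilizer of $W$, $\gamma(0)=1$. The stabilizer acts on the blocks by the symmetries of Part I, so property 2 supplies the lift. Lemma A.2 now applies.

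By property 3, $\phi_W$ is a local diffeomorphism into the rank-$r$ manifold on a dense open set. Call these points *regular*. Their images remain feasible under slight dilation, so they lie in $\mathbb M$.

Partition $\mathbb W_S$ into finitely many classes according to which equalities $\sigma_j(W)=t$ hold for $t\in\{0,s_1,\dots,s_r\}$. If $j_i<k_i$, then $t_i$ is an entry of $S$. A nearby matrix in the class of $W$ thus has $H_0=0$, and has $H_i=0$ whenever $j_i<k_i$. All other blocks use the identity model. Hence, for a small closed ball $K$ about the origin, $\phi_W(K)$ contains a neighborhood of $W$ within its class. By the Lindelöf property, countably many such sets cover $\mathbb W_S$.

**Part III.** Enumerate these maps as $\phi_1,\phi_3,\phi_5,\dots$, with balls $K_1,K_3,K_5,\dots$, and identify their domains radially with $\mathbb R^d$. For odd $i$, choose distinct regular points $x_i,y_i\notin K_i$ such that $\phi_i(y_i)\ne\phi_{i+2}(x_{i+2})$.

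Any two points of a connected manifold lie in a common chart diffeomorphic to $\mathbb R^d$. For even $i$, we can therefore choose an open embedding $\phi_i:\mathbb R^d\to\mathbb M$ and distinct points $x_i,y_i$ such that
$$\phi_i(y_i)=\phi_{i+1}(x_{i+1})\qquad\text{for all }i\ge1.$$
For even $i$, let $K_i$ be any closed ball missing $x_i$ and $y_i$.

We use the disc theorem (Palais, 1960; Hirsch, 1976, Chapter 8). For $d\ge2$, it says that smooth embeddings into $\mathbb R^d$ of finitely many disjoint closed balls of $\mathbb R^d$, with disjoint images and a common orientation, extend to a diffeomorphism of $\mathbb R^d$.

Let $C_i$ be the closed ball of radius $2$ about $(10i,0)$, and let $D_i$ be the closed ball of radius $1/2$ about $(10i+5,0)$. Choose embeddings $\chi_i:C_i\to\mathbb M$ with sufficiently small images around $\phi_i(x_i)$. The local inverses of $\phi_i$ at $x_i$ and $y_i$ turn $\chi_i$ and $\chi_{i+1}$ into embeddings in $\mathbb R^d$, with images disjoint from each other and from $K_i$. Reflecting $\chi_{i+1}$ if necessary, inductively in $i$, we give these two embeddings the same orientation. Choose an affine bijection $D_i\to K_i$ with that orientation too.

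The disc theorem gives a diffeomorphism $g_i$ with
$$\phi_i\circ g_i=\chi_i\ \text{ on }C_i,\qquad\phi_i\circ g_i=\chi_{i+1}\ \text{ on }C_{i+1},\qquad g_i(D_i)=K_i.$$
On the tube $(10,\infty)\times\{x\in\mathbb R^{d-1}:|x|<1\}$, define $\phi=\phi_i\circ g_i$ where the first coordinate lies in $[10i,10i+10]$. Consecutive formulas agree near their common cross-section, so $\phi$ is smooth. It is benign because that property is local and invariant under diffeomorphisms of the domain. Its image contains every $\phi_i(K_i)$, and the tube is diffeomorphic to $\mathbb R^d$. ∎

## E Proof of Theorem 4.7

The case $p=\infty$ is Theorem 4.3. Let $p<\infty$ and, by scaling, $\delta=1$. We prove I) smoothness and completeness of (3), II) that (3) is benign, and III) the impossibility statements.

**Part I.** If $f$ is $C^k$, then $H\mapsto f(H)$ is $C^k$ on symmetric matrices (Hiai, 2010, Section 2.3). Since
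$$F_q(A)=\tfrac12\operatorname{tr}f_q\left(\begin{bmatrix}0&A^\top\\A&0\end{bmatrix}\right),$$
the function $F_q$ is $C^2$ for all $q\ge2$, is $C^3$ for $q>3$, and is $C^\infty$ for $q=2$ or $q\ge4$. For $p<2$, the conditions $\beta>3$ and $\beta\ge4$ mean $p>6/5$ and $p\ge4/3$. This gives the stated smoothness. The gradient $\nabla F_q(A)$ is obtained by applying $f_q'$ to the singular values of $A$.

Since $\varrho(x)>|x|$ and $x\varrho'(x)<\varrho(x)$ on $(-1,1)$, we have, for $x\ge0$,
$$f_q(x)\ge x^q,\qquad xf_q'(x)\le qf_q(x).\tag{12}$$
Whenever the second inequality is an equality, $f_q(x)=x^q$ and $f_q'(x)=qx^{q-1}$.

The Hölder and Young inequalities give
$$\|B^\top A\|_{S_p}^p\le\|A\|_{S_\alpha}^p\|B\|_{S_\beta}^p\le\Phi.$$
With $u=e^z\Phi$, it follows that $\|\mathcal V_p\|_{S_p}^p\le2u/(1+u^2)\le1$.

Conversely, let $W=U\Sigma V^\top$ be a compact SVD of a nonzero member of $\mathbb B_p$. Choose $c$ with $c\Sigma\succeq I$, and take $A=(c\Sigma)^{p/\alpha}V^\top$ and $B=(c\Sigma)^{p/\beta}U^\top$, padded with zero rows. Then $B^\top A=cW$ and $\Phi=\|cW\|_{S_p}^p$. Choosing $z$ so that $2u/(1+u^2)=\|W\|_{S_p}^p$ gives $\mathcal V_p=W$. Zero is attained at $A=B=0$.

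**Part II.** Orbit curves lift because $\Phi$ is orthogonally invariant. By Lemmas A.1 and A.2, it suffices to prove that $(W,G)$ is stationary for each multiplier $G$, where $W=\mathcal V_p(A,B,z)$. Write $W=\kappa B^\top A$ with $\kappa>0$, and put $\gamma=\langle G,B^\top A\rangle$, so that $g=\kappa\gamma$.

*Suppose $\gamma=0$ at the given point.* The first-order condition gives $BG=0$ and $AG^\top=0$, and then $h=\kappa\nabla^2\gamma$. If $\operatorname{rank}W=r$, then $G$ is normal to the rank-$r$ manifold, so the pair is stationary.

Otherwise one factor is rank deficient. Say $B^\top w=0$ for a unit vector $w$; the other case is symmetric. For $x\in\mathbb R^m$, consider the direction $\dot A=wx^\top G$. It leaves $B^\top A$ unchanged. It also annihilates $d\Phi$, since the rows of $\nabla F_\alpha(A)$ lie in the row space of $A$ and $AG^\top=0$. This direction is thus in the kernel, and $h$ vanishes on it. Pairing it with $\dot B=wx^\top$ in (4) gives $|G^\top x|^2=0$. Hence $G=0$.

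*Suppose $\gamma\ne0$.* Then $\Phi>0$ and $\kappa=\Phi^{-1/p}\operatorname{sech}^{1/p}(z+\log\Phi)$. The first- and second-order conditions in $z$ give $z=-\log\Phi$ and $\gamma<0$. Restricting to the graph $z=-\log\Phi$, we see that $G$ is a multiplier of $\Phi^{-1/p}B^\top A$. With $\lambda=-\gamma/\Phi>0$, the first-order conditions for this map are
$$BG=-\frac\lambda\alpha\nabla F_\alpha(A),\qquad AG^\top=-\frac\lambda\beta\nabla F_\beta(B).\tag{13}$$

Take inner products with $A$ and $B$, respectively. By (12), we get $\Phi\le F_\alpha(A)$ and $\Phi\le F_\beta(B)$. But $\Phi$ is a convex combination of these two numbers with positive weights. So the second inequality in (12) is an equality at every singular value of both factors. Now (13) gives
$$(AA^\top)^{\alpha/2}=-BGA^\top/\lambda=(BB^\top)^{\beta/2}.$$
Write this matrix as $R\Sigma^pR^\top$, with $\Sigma$ positive diagonal and $R^\top R=I$. For some orthonormal frames $U,V$,
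$$A=R\Sigma^{p/\alpha}V^\top,\qquad B=R\Sigma^{p/\beta}U^\top,\qquad W=U\Sigma V^\top/\|\Sigma\|_{S_p}.$$
Substituting in (13) yields
$$G=-\lambda U\Sigma^{p-1}V^\top+G_0,\qquad U^\top G_0=0,\quad G_0V=0.$$
By Hölder's inequality, $W$ minimizes $\langle G-G_0,\cdot\rangle$ on the unit Schatten ball. If $\operatorname{rank}W=r$, then $G_0$ is orthogonal to all tangent directions, and the pair is stationary.

If $\operatorname{rank}W<r$, take unit vectors $w,x,y$ orthogonal to the columns of $R,U,V$, respectively. The direction $(\dot A,\dot B)=(awy^\top,bwx^\top)$ lies in the kernel of the differential. Along it, at time $\tau$, the product $B^\top A$ increases by $\tau^2ab\,xy^\top$, and $\Phi$ increases by $\frac p\alpha f_\alpha(\tau a)+\frac p\beta f_\beta(\tau b)$. Condition (4) gives
$$ab\,x^\top G_0y+\tfrac\lambda2(\epsilon_\alpha a^2+\epsilon_\beta b^2)\ge0\qquad\text{for all }a,b,$$
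where $\epsilon_2=1$ and $\epsilon_q=0$ for $q>2$. If $p>1$, then $\epsilon_\beta=0$, which forces $G_0=0$. If $p=1$, we get $\|G_0\|_{S_\infty}\le\lambda$. In both cases $W$ minimizes $\langle G,\cdot\rangle$ on the unit Schatten ball, so the pair is stationary.

**Part III.** Let $1<p<2$, and let $\phi$ be a $C^3$ second-order complete parameterization of $\mathbb B_p$. Translate the parameters so that $\phi(0)=e_1e_1^\top$. Put $x=1-\phi_{11}$ and $y=\phi_{22}$. The $p$-norm of the diagonal of a matrix is at most its Schatten $p$-norm. Hence, near the origin,
$$x\ge0,\qquad|y|^p\le1-(1-x)^p\le px.\tag{14}$$
Thus $x=O(|\theta|^2)$ and $y=O(|\theta|^{2/p})$, so both gradients vanish at the origin. Let $H_x\succeq0$ and $H_y$ be the Hessians there.

Because $r\ge2$, the curve $(1-t^p)^{1/p}e_1e_1^\top+te_2e_2^\top$, $t\ge0$, is feasible. Its initial velocity is $e_2e_2^\top$. So $\phi(0)$ is not stationary for the loss $-W_{11}-\varepsilon W_{22}$ with $\varepsilon>0$. By (2), the matrix $H_x-\varepsilon H_y$ is not positive semidefinite for any $\varepsilon>0$. This is impossible if $\ker H_x\subseteq\ker H_y$. There are therefore vectors $v,w$ with
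$$H_xv=0,\qquad w^\top H_yv=1.$$

The nonnegative function $\tau\mapsto x(\tau v)$ has no quadratic Taylor term, and hence no cubic one. For $\tau\downarrow0$, put
$$\eta=\big(x(\tau v)+\tau^4\big)^{1/2}\ge\tau^2.$$
Then $\eta^2=o(\tau^3)$, and $\eta^2=O(\tau^4)$ if $\phi$ is $C^4$. Since $\nabla x(\tau v)=O(\tau^2)$ and $\eta=o(\tau)$, Taylor's theorem gives
$$x(\tau v+\eta w)=O(\eta^2),\qquad y(\tau v+\eta w)-y(\tau v)=\eta\tau(1+o(1)).$$
Applying (14) at both points yields $\eta\tau=O(\eta^{2/p})$, that is,
$$\tau^{2p/(2-p)}=O(\eta^2).$$
Consequently $2p/(2-p)>3$, which means $p>6/5$. If $\phi$ is $C^4$, then $2p/(2-p)\ge4$, which means $p\ge4/3$. ∎
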